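\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\SRC}{\mathrm{SR}_{\mathrm{C}}}
\newcommand{\PnL}{\mathrm{PnL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Certified Out-of-Sample Sharpe Ratios\\ for Arbitrary Fitting Procedures with Known Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much out-of-sample performance must be given up to obtain a valid lower confidence bound on it from the data used for fitting. Let P\&Ls be Gaussian with known covariance, and fix a target Sharpe ratio $\zeta$ and an exponent $G$. We show that every fitting procedure, however complex or unstable, can be replaced by a portfolio with a finite-sample confidence bound of level $1-\alpha$ and the following guarantee. If the procedure's expected out-of-sample Sharpe ratio is at least $\zeta(t/T)^G$ for training lengths $t$ near the backtest length $T$, then the certified Sharpe ratio, in root mean square, is at least about $\zeta-\sqrt{2\log(1/\alpha)(1+2G)/T}$. This cost does not depend on the number of assets, signals or trials, and that of a holdout can be larger by an unbounded factor. A lower bound for markets with many iid coefficients shows that the constant is sharp as $\alpha\to0$. The construction is explicit for Bayesian models and is an existence result in general. A second, always explicit construction needs only iid P\&Ls with a known variance bound; for fixed $\alpha$ and $G$ it costs an extra factor of order $\sqrt{\log(\zeta\sqrt T)}$.
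\end{abstract}

\section{Introduction}

A systematic investor has a single history and needs it twice: once to fit a strategy, and once to show that the strategy works. The in-sample Sharpe ratio cannot serve the second purpose. Jacquier, Muhle-Karbe and Mulligan~\cite{JMM25} quantify its bias for least-squares predictive models, extending work of Kan, Wang and Zheng~\cite{KWZ24}, and approximate the ``replication ratio'' of out-of-sample to in-sample performance in closed form. Their formulas depend on the true coefficients, which their empirical study calibrates to the realised out-of-sample Sharpe ratio. They also cover one fitting procedure, whereas research typically combines regression with screening, tuning and selection.

The usual all-purpose remedy is a holdout period. It is costly in two ways, since the strategy is fitted on less data and its Sharpe ratio is measured on a short sample. Suppose that training on $t$ periods gives an expected out-of-sample Sharpe ratio of $\zeta(t/T)^G$, where $G>0$ is the elasticity of the learning curve. Holding out a fraction $x$ of the $T$ available periods gives a lower confidence bound with expectation
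\[
\zeta(1-x)^G-z_\alpha/\sqrt{xT},\qquad z_\alpha:=\Phi^{-1}(1-\alpha).
\]
As the $t$-statistic $\zeta\sqrt T$ grows, the shortfall at the best $x$ is asymptotic to
\begin{equation}\label{eq:holdout}
3\left(Gz_\alpha^2\,\zeta\sqrt T/4\right)^{1/3}\frac1{\sqrt T}.
\end{equation}
This is an unbounded multiple of the cost $z_\alpha/\sqrt T$ of testing a strategy fixed in advance. Is such a loss unavoidable for a general fitting procedure?

We show that it is not, provided the investor may trade a portfolio other than the procedure's last fit. For Gaussian P\&Ls with known covariance and a preassigned target curve $\zeta(t/T)^G$, every procedure admits a replacement portfolio and a confidence bound which is always valid. Whenever the procedure meets the target, the shortfall of the certified Sharpe ratio, measured in root mean square, is at most
\begin{equation}\label{eq:cost}
\bar z_\alpha\sqrt{\frac{1+2G}{T}},\qquad \bar z_\alpha:=\sqrt{2\log(1/\alpha)+\alpha},
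\end{equation}
up to a second-order term. No convexity, stability or complexity bound is required.

The dependence on $G$ and $T$ is exact. In markets with many iid coefficients, drawn from a Gaussian or a bounded atomless distribution, no portfolio and no confidence bound can have an asymptotic shortfall below $z_\alpha\sqrt{(1+2G)/T}$ relative to the Bayes procedure. Moreover $\bar z_\alpha/z_\alpha\to1$ as $\alpha\to0$. For least squares, $1+2G$ equals two minus the replication ratio. To leading order, an arbitrary procedure is thus no more costly to certify than a linear regression with the same learning curve.

The proof starts with Bayesian models. We move the observed data along a differential equation until they look like a slightly shorter backtest. The direction travelled is the portfolio, and the fall in the log Bayes factor gives the confidence bound. A change of variables shows that the bound is valid even if the prior is wrong. A separation argument then passes from priors to arbitrary procedures. As that step is not constructive, we also give an explicit averaging scheme. It applies to iid P\&Ls with a known variance bound, at the cost of a square-root logarithmic factor and a worse dependence on $\alpha$.

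Section~\ref{sec:setup} introduces the model and the certified Sharpe ratio. Section~\ref{sec:main} states the results, and Section~\ref{sec:lit} relates them to earlier work. Section~\ref{sec:linear} works out the linear case, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:bayes}--\ref{app:iid}.

\section{Model Setup}\label{sec:setup}

There are $d$ base strategies whose covariance matrix is known and has been normalised to the identity. Their cumulative P\&Ls are
\begin{equation}\label{eq:model}
X_t=t\mu+B_t,\qquad 0\le t\le T,
\end{equation}
where $B$ is a standard Brownian motion in $\R^d$ and $\mu\in\R^d$ is unknown. We write $\Pb_\mu$ and $\E_\mu$ for the corresponding law and expectation. The dimension is arbitrary, so the base strategies may include any finite collection of nonlinear features. Throughout, $0<\alpha<1/2$.

In~\cite{JMM25}, $m$ returns follow $r_{t+1}=\beta s_t+\epsilon_{t+1}$ with $p$ standardised iid signals. The base strategies are then the $d=pm$ products of a whitened return and a signal, and $\mu=\Sigma_\epsilon^{-1/2}\beta$. Model~\eqref{eq:model} is the diffusion limit for coefficients of order $T^{-1/2}$. Sections~\ref{sec:iid} and~\ref{sec:linear} contain results for the discrete model itself.

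\subsection{The True Sharpe Ratio}

A portfolio $w\in\R^d$ has true Sharpe ratio and mean-variance utility
\[
\SR_\mu(w):=\frac{\ip w\mu}{|w|},\qquad U_\mu(w):=\ip w\mu-\frac12|w|^2,
\]
with $\SR_\mu(0):=0$. For a fitted portfolio these describe its long-run out-of-sample performance. They are linked by $U_\mu(w)\le\frac12\SR_\mu(w)_+^2$, with equality at the optimal leverage.

\subsection{The Learning Curve}

A \emph{fitting procedure} is a jointly measurable family of portfolios $(u_t)_{0<t\le T}$, where $u_t$ is computed from $(X_s)_{s\le t}$ and independent randomness. To keep expectations finite, we assume that $|u_t|$ grows at most polynomially in $\sup_{s\le t}|X_s|$, uniformly for $t$ bounded away from zero. Any leverage cap ensures this. The \emph{learning curve} of the procedure is
\[
\Uc_\mu(t):=\E_\mu[U_\mu(u_t)],
\]
the expected out-of-sample utility studied, for example, in~\cite{KZ07}.

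\subsection{The Certified Sharpe Ratio}

A \emph{certificate} of level $\alpha$ is a portfolio $v$ and a number $L$, both computed from the data and independent randomness, such that
\[
\Pb_\mu\big(L>\SR_\mu(v)\big)\le\alpha\qquad\text{for every }\mu\in\R^d.
\]
We measure its quality by the \emph{certified Sharpe ratio}
\[
\SRC(\mu):=\Big(\E_\mu\big[\min\{L,\SR_\mu(v)\}_+^2\big]\Big)^{1/2}.
\]
The minimum gives credit only for performance that is both claimed and delivered. The root mean square is natural because utility is quadratic in the Sharpe ratio. For a prior $\pi$ on $\mu$, we set $\SRC(\pi)^2:=\int\SRC(\mu)^2\pi(d\mu)$.

\section{Main Results}\label{sec:main}

The main theorem compares a certificate with the learning curve over the last fraction $1-e^{-2\lambda}$ of the backtest. It holds for all $\mu$ simultaneously.

\begin{theorem}\label{thm:main}
In model~\eqref{eq:model}, for every fitting procedure and every $\lambda>0$ there are a portfolio $v$ and a real statistic $C$, both functions of $X_T$, such that for every $\mu\in\R^d$,
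\begin{align}
\E_\mu\Big[e^{\lambda T(C-U_\mu(v))}\Big]&\le1,\label{eq:valid}\\
\E_\mu[C]&\ge\frac1{2\lambda T}\int_{e^{-2\lambda}T}^T\Uc_\mu(t)\,dt.\label{eq:power}
\end{align}
Set
\begin{equation}\label{eq:L}
L:=\frac1{|v|}\left(C+\frac12|v|^2-\frac{\log(1/\alpha)}{\lambda T}\right),
\end{equation}
with $L:=0$ if $v=0$. Then $(v,L)$ is a certificate of level $\alpha$, and
\begin{equation}\label{eq:src}
\SRC(\mu)^2\ge\frac1{\lambda T}\int_{e^{-2\lambda}T}^T\Uc_\mu(t)\,dt-\frac{\bar z_\alpha^2}{\lambda T}\qquad\text{for every }\mu.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:sr}
In model~\eqref{eq:model}, fix $\zeta>0$ and $G\ge0$, and put
\[
\Delta:=\bar z_\alpha\sqrt{\frac{1+2G}T},\qquad\lambda:=\frac{\Delta}{(1+2G)\zeta}.
\]
For every fitting procedure there is a certificate of level $\alpha$ such that
\[
\SRC(\mu)\ge\zeta-\Delta-2\Delta^2/\zeta
\]
for all $\mu$ that satisfy $\E_\mu[\SR_\mu(u_t)]\ge\zeta(t/T)^G$ for $e^{-2\lambda}T\le t\le T$.
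\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\begin{remark}[Role of the Learning Curve]
Validity never depends on the target being met. As in a power calculation, $\zeta$ and $G$ only describe the markets in which the bound is guaranteed to be high.
\end{remark}

\begin{remark}[Choice of $\lambda$]
If the procedure sizes its own positions, a rough guess of its performance suffices. Let $\zeta_\mu^2:=2\Uc_\mu(T)>0$ and suppose that $\Uc_\mu(t)\ge\Uc_\mu(T)(t/T)^{2G}$ on the window in~\eqref{eq:src}. If $\lambda=k\Delta/((1+2G)\zeta_\mu)$, so that it is off by a factor $k$, then~\eqref{eq:src} gives $\SRC(\mu)^2\ge\zeta_\mu^2-(k+1/k)\zeta_\mu\Delta$.
\end{remark}

\subsection{Bayesian Models}

For a prior $\pi$, the Bayes factor against $\mu=0$ and the posterior mean given $X_t=x$ are
\[
\ell_t(x):=\int e^{\ip\mu x-t|\mu|^2/2}\,\pi(d\mu),\qquad f_t(x):=\nabla\log\ell_t(x).
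\]
Write $\E_\pi$ for expectation when $\mu$ is drawn from $\pi$. Conditioning on the data shows that every procedure satisfies
\begin{equation}\label{eq:bayesopt}
\E_\pi[U_\mu(u_t)]\le\tfrac12\E_\pi|f_t(X_t)|^2,
\end{equation}
with equality for the Bayes procedure $u_t=f_t(X_t)$. Now solve
\begin{equation}\label{eq:ode}
\frac{dy_t}{dt}=\frac{f_t(\sqrt t\,y_t)}{2\sqrt t},\qquad y_T=\frac{X_T}{\sqrt T},
\end{equation}
backwards to time $t_0:=e^{-2\lambda}T$, and define
\begin{equation}\label{eq:flow}
v:=\frac{y_T-y_{t_0}}{\lambda\sqrt T},\qquad
C:=\frac1{\lambda T}\log\frac{\ell_T(X_T)}{\ell_{t_0}(\sqrt{t_0}\,y_{t_0})}-\frac12|v|^2.
\end{equation}
In words, we repeatedly remove a little of the fitted mean from the data, refit, and trade an average of the refits.

\begin{proposition}\label{prop:bayes}
In model~\eqref{eq:model}, let $\pi$ be Gaussian or compactly supported. The pair~\eqref{eq:flow} satisfies~\eqref{eq:valid} with equality for every $\mu\in\R^d$, whether or not $\mu$ lies in the support of $\pi$. Moreover,
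\[
\E_\pi[C]\ge\frac1{2\lambda T}\int_{t_0}^T\frac12\E_\pi|f_t(X_t)|^2\,dt.
\]
\end{proposition}

The proof is in Appendix~\ref{app:bayes}. The pair in Theorem~\ref{thm:main} is a limit of convex combinations of such pairs.

\subsection{The Cost of Certification}

Fix $T$, and let the coordinates of $\mu$ be iid with law $\pi_0$, so that $\pi=\pi_0^{\otimes d}$. Define
\[
\zeta_d(t):=\big(\E_\pi|f_t(X_t)|^2\big)^{1/2},\qquad G:=\frac{T\zeta_d'(T)}{\zeta_d(T)}.
\]
The elasticity $G$ does not depend on $d$. For the priors below, $\zeta_d(T)$ is, up to $o(1)$ as $d\to\infty$, the highest expected out-of-sample Sharpe ratio of any procedure.

\begin{theorem}\label{thm:lower}
In model~\eqref{eq:model}, let $\pi_0$ be a nondegenerate Gaussian, or compactly supported without atoms. Let $\Delta_d:=\zeta_d(T)-\sup\SRC(\pi)$, where the supremum is over all certificates of level $\alpha$. Then
\[
z_\alpha\sqrt{\frac{1+2G}T}\le\liminf_{d\to\infty}\Delta_d\le\limsup_{d\to\infty}\Delta_d\le\bar z_\alpha\sqrt{\frac{1+2G}T}.
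\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two bounds agree to first order as $\alpha\to0$. For fixed $\alpha$ a gap remains: at $\alpha=5\%$ we have $z_\alpha\approx1.64$ and $\bar z_\alpha\approx2.46$.

\begin{remark}[The Replication Ratio]\label{rem:repl}
For $\pi_0=\mathcal N(0,a)$, the Bayes portfolio is a multiple of the least-squares portfolio $X_T/T$. With $\theta^2:=da$ we find $\zeta_d(t)=\theta^2/\sqrt{\theta^2+d/t}$, and the replication ratio is $R=\theta^2/(\theta^2+d/T)$. These are the leading terms of the formulas in~\cite{JMM25}. Differentiating gives $G=(1-R)/2$, so the cost lies between $z_\alpha\sqrt{(2-R)/T}$ and $\bar z_\alpha\sqrt{(2-R)/T}$.
\end{remark}

\subsection{Non-Gaussian Returns}\label{sec:iid}

We now replace~\eqref{eq:model} by a discrete model. Strategies form a vector space, for example of functions from signals to positions. The maps $w\mapsto\PnL_t(w)$, $t=1,\dots,T$, are linear and iid with mean $M(w)$. We assume that
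\begin{equation}\label{eq:risk}
\Var[\PnL_t(w)]\le\|w\|^2
\end{equation}
for a known inner-product norm. In the model of~\cite{JMM25} one can take $\|w\|^2=\E[(1+c^2|s|^2)\,w(s)^\top\Sigma_\epsilon w(s)]$, where $c$ bounds the operator norm of $\Sigma_\epsilon^{-1/2}\beta$.

Sharpe ratios, utilities, the learning curve $\Uc$ and certificates are defined as before, with $M(w)$ and $\|w\|$ in place of $\ip w\mu$ and $|w|$. By~\eqref{eq:risk}, a positive lower bound on $M(w)/\|w\|$ also bounds the actual Sharpe ratio from below.

Fix $J\ge1$, let $T$ be a multiple of $2^{J+1}$, and put $t_k:=(1-2^{-k})T$ and $n_k:=t_{k+1}-t_k$. Each time the remaining sample halves, we refit and average the new fit with the current portfolio:
\[
v_0:=0,\qquad v_k:=\tfrac12(v_{k-1}+u_{t_k}),\qquad\delta_k:=v_k-v_{k-1},\qquad k=1,\dots,J.
\]
Only the change $\delta_k$ is tested on the next block. With $\kappa:=2^{-J-3}T$, let
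\[
\widehat M:=\sum_{k=1}^J\frac1{n_k}\sum_{t=t_k+1}^{t_{k+1}}\PnL_t(\delta_k),\qquad
V:=\sum_{k=1}^J\frac{\|\delta_k\|^2}{n_k},\qquad
L:=\frac1{\|v_J\|}\left(\widehat M-\kappa V-\frac{1-\alpha}{\alpha\kappa}\right),
\]
and $L:=0$ if $v_J=0$.

\begin{theorem}\label{thm:iid}
Let the P\&Ls be iid and satisfy~\eqref{eq:risk}. Let $u_t$ be any procedure based on the first $t$ periods with $\E\|u_t\|^2<\infty$ and $\E|M(u_t)|<\infty$. Then $(v_J,L)$ is a certificate of level $\alpha$, and
\[
\SRC^2\ge\sum_{k=1}^J2^{k-J}\,\Uc(t_k)-\frac{2^{J+4}}{\alpha T}.
\]
In particular, if $\Uc(t)\ge\frac12\zeta^2(t/T)^{2G}$ for $T/2\le t\le T$ and some $G\ge0$, then
\[
\SRC^2\ge\zeta^2-2^{-J}(1+2GJ)\zeta^2-\frac{2^{J+4}}{\alpha T}.
\]
\end{theorem}

For fixed $\alpha$ and $G$ and large $\tau:=\zeta\sqrt T$, a choice of $2^J$ of order $\tau\sqrt{\log\tau}$ gives $\SRC\ge\zeta-O(\sqrt{(\log\tau)/T})$, using $O(\log\tau)$ fits. The proof, in Appendix~\ref{app:iid}, explains why no stability is needed. When successive fits disagree, $\widehat M$ is noisy, but averaging the fits diversifies the portfolio. The gain in utility is exactly $2\kappa V$, which pays for the noise.

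\section{Comparison with the Literature}\label{sec:lit}

\paragraph{Sharpe Ratio Haircuts}
The papers~\cite{KWZ24,JMM25} compute expected haircuts from the true parameters, and Paulsen and S\"ohl~\cite{PS20} give a data-based correction for linear models. Multiple-testing corrections~\cite{BL14,HL15} depend on the number of trials, and Pav~\cite{Pav26} compares estimators for the Sharpe ratio of a selected asset by simulation. Theorem~\ref{thm:main} covers fitting and selection together, provided that the whole search is included in the procedure.

\paragraph{Inference after Optimisation}
Confidence bounds for the empirically best candidate are developed in~\cite{AKM24,ZF24}, and for a randomised choice in~\cite{BGGP26}. Perturbation estimators of an optimiser's true value appear in~\cite{IYF18,GHR21}. Luo and Barber~\cite{LB24} establish limits on evaluating a black-box algorithm without assumptions. Their impossibility result does not conflict with ours, since we match the procedure rather than evaluate it. Choosing a policy with the subsequent inference in mind is also the theme of~\cite{BBM25}.

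The closest analytical tool is Stein's unbiased risk estimate~\cite{Ste81}. For weakly differentiable rules, Bellec and Zhang~\cite{BZ21} derive confidence statements from a formula for its variance, and the factor $1+2G$ is that variance formula evaluated at the Bayes rule. Trippe, Deshpande and Broderick~\cite{TDB24} give lower confidence bounds on the improvement of one estimate over another, chiefly for affine estimates. We are not aware of an earlier result that attains the cost~\eqref{eq:cost}, or its order, for arbitrary procedures.

\paragraph{Methods}
Equation~\eqref{eq:ode} is the transport along the Ornstein--Uhlenbeck flow used by Otto and Villani~\cite{OV00} and Kim and Milman~\cite{KM12}, now often called the probability flow~\cite{SSK21}. The change of variables behind~\eqref{eq:valid} is the finite-dimensional case of Ramer's formula~\cite{Ram74}. The random variable in~\eqref{eq:valid} is an e-variable, and least favourable priors for e-variables are studied in~\cite{GHK24}. What is new here is to use the displacement of the flow as the portfolio, and the resulting comparison with every learning curve.

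The perturbation in our lower bound follows the information calculus of Zhang~\cite{Zha05} for sums of unobserved variables. Theorem~\ref{thm:iid} combines progressive validation~\cite{BKL99}, multilevel telescoping~\cite{Gil08} and the ambiguity decomposition for ensembles~\cite{KV95}.

\section{Linear Predictive Models}\label{sec:linear}

For a centred isotropic Gaussian prior, the flow~\eqref{eq:ode} simply rescales the data: $y_{t_0}=\varrho y_T$ for a constant $\varrho\in(0,1)$. The certified portfolio is then a multiple of the least-squares portfolio itself. In terms of its in-sample Sharpe ratio $\SR_{\mathrm{IS}}=|X_T|/T$, the bound~\eqref{eq:L} is
\begin{equation}\label{eq:lin}
L=\frac{1+\varrho}2\,\SR_{\mathrm{IS}}-\frac{d\log(1/\varrho)+\log(1/\alpha)}{(1-\varrho)\,T\,\SR_{\mathrm{IS}}}.
\end{equation}
It is valid for any $\varrho$ fixed in advance.

As an illustration, take $d=444$, $T=10$ years and $\SR_{\mathrm{IS}}=8.22$ from the commodity futures study in~\cite{JMM25}, and treat these as coming from~\eqref{eq:model}. With $\theta^2=\SR_{\mathrm{IS}}^2-d/T$, Remark~\ref{rem:repl} gives an out-of-sample Sharpe ratio of about $2.82$. (The value $3.13$ in~\cite{JMM25} includes discrete-time corrections.) For $\varrho=0.93$ and $\alpha=5\%$, formula~\eqref{eq:lin} certifies $1.81$. Along the same learning curve, the best holdout uses about $3.5$ years. It certifies $1.54$ on average, for a portfolio whose Sharpe ratio has fallen to $2.42$.

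The same change of variables is exact in the discrete model of~\cite{JMM25}, with Gaussian residuals, known $\Sigma_\epsilon$ and centred standardised signals. Let $W=\sum_ts_ts_t^\top$ and $\widehat\Gamma=\widehat\beta^\top\Sigma_\epsilon^{-1}\widehat\beta$. Given the signals, $Y=\Sigma_\epsilon^{-1/2}\widehat\beta W^{1/2}$ has independent Gaussian entries of unit variance. Apply~\eqref{eq:cov} below to $z(Y)=Y(I-\eta W^{-1})$, where $0<\eta<\lambda_{\min}(W)$ may depend on the signals. By Markov's inequality, the out-of-sample mean P\&L of the fitted Markowitz portfolio satisfies, with probability at least $1-\alpha$,
\[
\tr(\widehat\beta^\top\Sigma_\epsilon^{-1}\beta)\ge\tr\widehat\Gamma+\frac m\eta\log\det(I-\eta W^{-1})-\frac\eta2\tr(\widehat\Gamma W^{-1})-\frac{\log(1/\alpha)}\eta.
\]
For $W\approx TI$ and $\eta\ll T$, the log-determinant term is close to $-pm/T$, the overfitting bias computed in~\cite{JMM25}.

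\section{Conclusion}\label{sec:concl}

With Gaussian P\&Ls and known covariance, one history can be used both for fitting and for validation at a cost of order $\sqrt{(1+2G)/T}$ in root-mean-square Sharpe ratio. The cost is governed by how quickly the procedure is still learning at the end of the sample. Complexity may well lower the Sharpe ratio that a procedure achieves, but it has no further effect on the cost of certifying that level.

We leave three questions open: the exact constant for fixed $\alpha$, an efficient construction attaining~\eqref{eq:cost} for a general procedure, and the effect of estimating the covariance matrix.

\begin{thebibliography}{BGGP26}\small
\bibitem[AKM24]{AKM24} I.~Andrews, T.~Kitagawa and A.~McCloskey. Inference on winners. \emph{Quarterly Journal of Economics} 139 (2024).
\bibitem[BBM25]{BBM25} H.~Bastani, O.~Bastani and B.~McLaughlin. Beating the winner's curse via inference-aware policy optimization. Preprint (2025).
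\bibitem[BGGP26]{BGGP26} S.~Bakshi, L.~Gao, Z.~Gao and S.~Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545.
\bibitem[BKL99]{BKL99} A.~Blum, A.~Kalai and J.~Langford. Beating the hold-out: bounds for $K$-fold and progressive cross-validation. \emph{COLT} (1999).
\bibitem[BL14]{BL14} D.~H.~Bailey and M.~L\'opez de Prado. The deflated Sharpe ratio. \emph{Journal of Portfolio Management} 40 (2014).
\bibitem[BZ21]{BZ21} P.~C.~Bellec and C.-H.~Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49 (2021).
\bibitem[DS65]{DS65} L.~E.~Dubins and L.~J.~Savage. A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences} 53 (1965).
\bibitem[Dun70]{Dun70} T.~E.~Duncan. On the calculation of mutual information. \emph{SIAM Journal on Applied Mathematics} 19 (1970).
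\bibitem[GHK24]{GHK24} P.~Gr\"unwald, R.~de Heide and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical Society B} 86 (2024).
\bibitem[GHR21]{GHR21} V.~Gupta, M.~Huang and P.~Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.
\bibitem[Gil08]{Gil08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56 (2008).
\bibitem[GWSV11]{GWSV11} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Transactions on Information Theory} 57 (2011).
\bibitem[HL15]{HL15} C.~R.~Harvey and Y.~Liu. Backtesting. \emph{Journal of Portfolio Management} 42 (2015).
\bibitem[IYF18]{IYF18} S.~Ito, A.~Yabe and R.~Fujimaki. Unbiased objective estimation in predictive optimization. \emph{ICML} (2018).
\bibitem[JMM25]{JMM25} A.~Jacquier, J.~Muhle-Karbe and J.~Mulligan. In-sample and out-of-sample Sharpe ratios for linear predictive models. arXiv:2501.03938.
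\bibitem[KM12]{KM12} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Mathematische Annalen} 354 (2012).
\bibitem[Kom67]{Kom67} J.~Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18 (1967).
\bibitem[KV95]{KV95} A.~Krogh and J.~Vedelsby. Neural network ensembles, cross validation, and active learning. \emph{Advances in Neural Information Processing Systems} 7 (1995).
\bibitem[KWZ24]{KWZ24} R.~Kan, X.~Wang and X.~Zheng. In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. \emph{Journal of Financial Economics} 155 (2024).
\bibitem[KZ07]{KZ07} R.~Kan and G.~Zhou. Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis} 42 (2007).
\bibitem[LB24]{LB24} Y.~Luo and R.~F.~Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
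\bibitem[OV00]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis} 173 (2000).
\bibitem[Pav26]{Pav26} S.~E.~Pav. Post-selection estimation of Sharpe ratios. arXiv:2606.01650.
\bibitem[PS20]{PS20} D.~Paulsen and J.~S\"ohl. Noise fit, estimation error and a Sharpe information criterion. \emph{Quantitative Finance} 20 (2020).
\bibitem[Ram74]{Ram74} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis} 15 (1974).
\bibitem[SSK+21]{SSK21} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR} (2021).
\bibitem[Ste81]{Ste81} C.~M.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9 (1981).
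\bibitem[Vaa98]{Vaa98} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press (1998).
\bibitem[ZF24]{ZF24} T.~Zrnic and W.~Fithian. A flexible defense against the winner's curse. arXiv:2411.18569.
\bibitem[Zha05]{Zha05} C.-H.~Zhang. Estimation of sums of random variables: examples and information bounds. \emph{Annals of Statistics} 33 (2005).
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

In Appendices~\ref{app:bayes}--\ref{app:lower} we take $T=1$. This loses nothing: replace $X_t$ by $X_{tT}/\sqrt T$, multiply $\mu$, portfolios and Sharpe ratios by $\sqrt T$, and multiply $C$ and utilities by $T$. Write $Y=X_1$, and let $\varphi$ be the standard Gaussian density. For every diffeomorphism $z$ of $\R^d$ and every $\mu$, a change of variables gives
\begin{equation}\label{eq:cov}
\E_\mu\left[\frac{\varphi(z(Y)-\mu)}{\varphi(Y-\mu)}\,|\det\nabla z(Y)|\right]=1.
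\end{equation}

\subsection{The flow}

Under the prior, $X_t/\sqrt t$ has the smooth positive density
\[
p_t(y)=\int\varphi(y-\sqrt t\mu)\,\pi(d\mu)=\varphi(y)\ell_t(\sqrt t\,y).
\]
Let $b_t(y)=f_t(\sqrt t\,y)/(2\sqrt t)$. Differentiating under the integral,
\[
\partial_tp_t(y)=-\frac1{2\sqrt t}\operatorname{div}\int\mu\,\varphi(y-\sqrt t\mu)\,\pi(d\mu)=-\operatorname{div}(p_tb_t)(y).
\]
The matrix $\nabla f_t$ is the posterior covariance, which is bounded for our priors. Hence the solution maps $y\mapsto y_t(y)$ of~\eqref{eq:ode}, with $y_1(y)=y$, are diffeomorphisms of $\R^d$ for $t_0\le t\le1$. Along a solution, $\frac d{dt}\log p_t(y_t)=-\operatorname{div}b_t(y_t)$ and $\frac d{dt}\log\det\nabla y_t=\operatorname{div}b_t(y_t)$. Therefore
\begin{equation}\label{eq:liouville}
p_t(y_t(y))\det\nabla y_t(y)=p_1(y).
\end{equation}
In particular, $\sqrt t\,y_t(Y)$ has the law of $X_t$ under the prior.

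\subsection{Validity}

Put $z=y_{t_0}(y)$. By~\eqref{eq:flow}, at $Y=y$,
\[
e^{\lambda(C-U_\mu(v))}
=e^{-\ip{y-z}\mu}\,\frac{p_1(y)/\varphi(y)}{p_{t_0}(z)/\varphi(z)}
=\frac{\varphi(z-\mu)}{\varphi(y-\mu)}\,\frac{p_1(y)}{p_{t_0}(z)}.
\]
The last ratio equals $\det\nabla z$ by~\eqref{eq:liouville}. Thus~\eqref{eq:cov} gives equality in~\eqref{eq:valid}.

\subsection{Expected value}

It\^o's formula gives $d\log\ell_t(X_t)=\ip{f_t(X_t)}{dX_t}-\frac12|f_t(X_t)|^2dt$. Since $f_t(X_t)$ is the posterior mean, taking expectations yields Duncan's identity~\cite{Dun70},
\[
\E_\pi\log\ell_1(X_1)-\E_\pi\log\ell_{t_0}(X_{t_0})=\frac H2,\qquad H:=\int_{t_0}^1\E_\pi|f_t(X_t)|^2dt.
\]
As $\sqrt{t_0}\,y_{t_0}$ has the law of $X_{t_0}$, the first term of $C$ has expectation $H/(2\lambda)$. Next,
\[
v=\int_{t_0}^1\sqrt t\,f_t(\sqrt t\,y_t)\,\frac{dt}{2\lambda t},
\]
and $dt/(2\lambda t)$ is a probability measure on $[t_0,1]$. Jensen's inequality gives $\E_\pi|v|^2\le H/(2\lambda)$. Hence $\E_\pi[C]\ge H/(2\lambda)-H/(4\lambda)=H/(4\lambda)$, as claimed.\qed

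\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sr}}\label{app:main}

Let $A(\mu)$ denote the right-hand side of~\eqref{eq:power}. It is finite and continuous in $\mu$. This follows from the growth assumption, the formula $d\Pb_\mu/d\Pb_0=e^{\ip\mu Y-|\mu|^2/2}$ and dominated convergence.

Let $\mathcal K$ be the convex hull of the pairs~\eqref{eq:flow} obtained from finitely supported priors. For a pair in $\mathcal K$, $v$ is bounded and $C$ grows at most linearly in $Y$. The function $(v,C)\mapsto e^{\lambda(C-U_\mu(v))}$ is convex, so every pair in $\mathcal K$ satisfies~\eqref{eq:valid} for all $\mu$.

\subsection{Finitely many markets}

Let $\mu_1=0,\mu_2,\dots$ be dense in $\R^d$. We claim that for each $n$ some $(v_n,C_n)\in\mathcal K$ satisfies
\begin{equation}\label{eq:finite}
\E_{\mu_i}[C_n]>A(\mu_i)-1/n,\qquad i=1,\dots,n.
\end{equation}
Otherwise the convex set $\{(\E_{\mu_i}[C]-A(\mu_i))_{i\le n}:(v,C)\in\mathcal K\}$ misses the open orthant $(-1/n,\infty)^n$. A separating hyperplane then provides a probability vector $(\pi_i)$ with
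\[
\sum_{i\le n}\pi_i\big(\E_{\mu_i}[C]-A(\mu_i)\big)\le-1/n\qquad\text{for all }(v,C)\in\mathcal K.
\]
For the pair built from the prior $\sum_i\pi_i\delta_{\mu_i}$, the left-hand side is nonnegative by Proposition~\ref{prop:bayes} and~\eqref{eq:bayesopt}. This contradiction proves~\eqref{eq:finite}.

\subsection{Passage to the limit}

At $\mu=0$, inequality~\eqref{eq:valid} reads $\E_0[e^{\lambda(C+|v|^2/2)}]\le1$. It implies
\begin{equation}\label{eq:moments}
\E_0[C_+^4]\le24/\lambda^4,\qquad\E_0[C]+\tfrac12\E_0|v|^2\le0.
\end{equation}
Since also $\E_0[C_n]\ge A(0)-1$, the sequence $(v_n,C_n)$ is bounded in $L^1(\Pb_0)$. Koml\'os' theorem~\cite{Kom67} states that such a sequence has a subsequence whose Ces\`aro means converge almost surely to an integrable limit. Denote these means by $(\bar v_n,\bar C_n)\in\mathcal K$ and the limit by $(v,C)$. The laws $\Pb_\mu$ are equivalent, so Fatou's lemma gives~\eqref{eq:valid} for $(v,C)$ and every $\mu$.

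By~\eqref{eq:moments} and the Cauchy--Schwarz inequality, $(\bar C_n)_+$ is bounded in $L^2(\Pb_\mu)$ for each $\mu$, hence uniformly integrable. Fatou's lemma for the negative parts and~\eqref{eq:finite} now give
\[
\E_{\mu_i}[C]\ge\limsup_n\E_{\mu_i}[\bar C_n]\ge A(\mu_i)\qquad\text{for every }i.
\]
The map $\mu\mapsto\E_\mu[C_+]$ is continuous because $C_+\in L^2(\Pb_0)$. The map $\mu\mapsto\E_\mu[C_-]$ is lower semicontinuous by Fatou's lemma. So $\E_\mu[C]-A(\mu)$ is upper semicontinuous. It is nonnegative on a dense set, and therefore everywhere. This proves~\eqref{eq:power}.

\subsection{From utilities to Sharpe ratios}

Let $C_\alpha=C-\log(1/\alpha)/\lambda$ and $\xi=\lambda(C_\alpha-U_\mu(v))$, so that $\E_\mu[e^\xi]\le\alpha$. The event $L>\SR_\mu(v)$ implies $\xi>0$, which has probability at most $\alpha$. Next, $\frac12x_+^2\ge rx-\frac12r^2$ for all $r\ge0$. Taking $r=|v|$ gives
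\begin{equation}\label{eq:conv}
\tfrac12\min\{L,\SR_\mu(v)\}_+^2\ge\min\{C_\alpha,U_\mu(v)\}.
\end{equation}
This also holds for $v=0$, as $U_\mu(0)=0$. The right-hand side equals $C_\alpha-\xi_+/\lambda$, and $\xi_+\le e^\xi/2$. Taking expectations gives
\begin{equation}\label{eq:srcC}
\SRC(\mu)^2\ge2\E_\mu[C]-\bar z_\alpha^2/\lambda,
\end{equation}
and~\eqref{eq:src} follows from~\eqref{eq:power}.\qed

\subsection{Proof of Corollary~\ref{cor:sr}}

Apply the theorem to the bounded procedure $\zeta t^Gu_t/|u_t|$, set to zero where $u_t=0$. For $\mu$ as in the corollary, its learning curve is at least $\frac12\zeta^2t^{2G}$ on $[e^{-2\lambda},1]$. Using $(1-e^{-x})/x\ge1-x/2$, we obtain
\[
\SRC(\mu)^2\ge\zeta^2\,\frac{1-e^{-2\lambda(1+2G)}}{2\lambda(1+2G)}-\frac{\bar z_\alpha^2}\lambda
\ge\zeta^2-\zeta^2\lambda(1+2G)-\frac{\bar z_\alpha^2}\lambda=\zeta^2-2\zeta\Delta.
\]
Finally, $\sqrt{(1-2x)_+}\ge1-x-2x^2$ for $x\ge0$. Take $x=\Delta/\zeta$.\qed

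\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $P$ be the joint law of one coordinate pair $(\mu_1,Y_1)$. Put $f(y)=\E[\mu_1\mid Y_1=y]$ and $s^2=\E[f(Y_1)^2]$, so that $\zeta_d:=\zeta_d(1)=s\sqrt d$. The derivative $f'(y)=\Var[\mu_1\mid Y_1=y]$ is positive and bounded. The derivative in $t$ of the minimum mean-square error is minus the expected squared posterior variance~\cite{GWSV11}. Hence
\[
\sigma^2:=1+2G=1+\E[f'(Y_1)^2]/s^2.
\]

For the upper bound, note that $\zeta_d(t)^2/\zeta_d^2=1-2G(1-t)+o(1-t)$ does not depend on $d$. Proposition~\ref{prop:bayes} and~\eqref{eq:srcC}, with $\lambda=\bar z_\alpha/(\sigma\zeta_d)\to0$, give
\[
\SRC(\pi)^2\ge\zeta_d^2\big(1-\lambda\sigma^2+o(\lambda)\big)-\bar z_\alpha^2/\lambda=\zeta_d^2-2\zeta_d\big(\bar z_\alpha\sigma+o(1)\big).
\]
Taking square roots proves the upper bound.

For the lower bound, fix any sequence of certificates $(v,L)$. The Brownian bridge $X_t-tX_1$ is independent of $(\mu,Y)$, so we regard it as part of the external randomness. That randomness has the same law, and is independent of $(\mu,Y)$, under all measures below.

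\subsection{Reduction to the Bayes portfolio}

Let $F=(f(Y_i))_{i\le d}$, $w^*=F/|F|$ and $S=\ip{w^*}\mu$. Given $Y$, the coordinates of $\mu-F$ are independent and centred, with uniformly bounded fourth moments. Also $\E(|F|-\zeta_d)^2\le\Var[|F|^2]/\zeta_d^2=O(1)$. It follows that
\begin{equation}\label{eq:S}
\E[S^2]=\zeta_d^2+O(1),\qquad\E(S-\zeta_d)^2=O(1).
\end{equation}
In particular, the highest expected Sharpe ratio is $\E[S]=\zeta_d+o(1)$.

Let $w=v/|v|$, with $w=0$ if $v=0$. Put $\delta=|w-w^*|\le2$ and $N=\ip{w-w^*}{\mu-F}/\delta$, with $N=0$ if $\delta=0$. Since $|w|\le1$, we have $\ip{w-w^*}F\le-\delta^2|F|/2$. Thus
\[
\SR_\mu(v)-S\le\delta N-\tfrac12\delta^2|F|\le\min\left\{\frac{N^2}{2|F|},\,2|N|\right\}.
\]
The conditional fourth moment of $N$ is bounded, and $|F|\to\infty$ in probability. Hence
\begin{equation}\label{eq:reduce}
(\SR_\mu(v)-S)_+\to0\quad\text{in }L^2(P^{\otimes d}).
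\end{equation}

\subsection{A least favourable perturbation}

Let $D=f(Y_1)(Y_1-\mu_1)-f'(Y_1)$. Gaussian integration by parts gives
\[
\E[D\mid\mu_1]=0,\qquad\E[D^2]=\E[f(Y_1)^2]+\E[f'(Y_1)^2]=s^2\sigma^2.
\]
Consider the linear space of functions $a(\mu_1,Y_1)-\psi(\mu_1)$, where $a$ and $\psi$ are bounded, $\E[a\mid Y_1]=0$ and $\E[\psi]=0$. We claim that it is dense among the centred elements of $L^2(P)$.

Indeed, let $\chi$ be centred and orthogonal to this space. Orthogonality to all $a$ forces $\chi=\chi(Y_1)$. Orthogonality to all $\psi$ forces $\int\chi(y)\varphi(y)e^{xy}dy=0$, with absolute convergence, for $\pi_0$-almost every $x$. As $\pi_0$ has no atoms, this Laplace transform has uncountably many zeros inside its strip of convergence. It is analytic there, so it vanishes identically and $\chi=0$.

Now fix $x>0$ and $h>x/\sigma$. By approximating $hD/(s\sigma)$ and rescaling, we can choose $a$ and $\psi$ such that
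\[
\E(a-\psi)^2=h^2,\qquad\gamma:=\E[(a-\psi)D]/s>x.
\]
Since $\E[\psi D]=0$ and $a$ is orthogonal to functions of $Y_1$,
\begin{equation}\label{eq:gamma}
\E[a\,\mu_1f(Y_1)]/s=-\gamma.
\end{equation}
For large $d$, define the probability measures
\[
P_d=P^{\otimes d},\qquad Q_d=\big((1+\psi/\sqrt d)P\big)^{\otimes d},\qquad\nu_d=\big((1+a/\sqrt d)P\big)^{\otimes d}.
\]
The measure $Q_d$ is model~\eqref{eq:model} under a different prior, so $Q_d(L>\SR_\mu(v))\le\alpha$.

By a Taylor expansion and the central limit theorem, $\log(d\nu_d/dQ_d)$ converges in law to $\mathcal N(-h^2/2,h^2)$ under $Q_d$ and to $\mathcal N(h^2/2,h^2)$ under $\nu_d$. The Neyman--Pearson lemma then gives $\limsup_d\nu_d(L>\SR_\mu(v))\le\Phi(h-z_\alpha)$. The same expansion and Le Cam's first lemma~\cite[Chapter~6]{Vaa98} show that $\nu_d$ is contiguous to $P_d$. Hence~\eqref{eq:reduce} also holds in $\nu_d$-probability. As $\gamma-x>0$, we conclude that
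\begin{equation}\label{eq:NP}
\limsup_d\nu_d(L-S>\gamma-x)\le\Phi(h-z_\alpha).
\end{equation}

\subsection{The shift in the true Sharpe ratio}

Because $\E[a\mid Y_1]=0$, the vector $Y$ has the same law under $\nu_d$ and $P_d$. So does $L-|F|$. Under either measure, given $Y$,
\[
S-|F|=\sum_iw_i^*\big(\mu_i-f(Y_i)\big)
\]
is a weighted sum of independent variables with bounded third moments, and $\max_i|w^*_i|\to0$ in probability. By the law of large numbers, its conditional variance converges under both measures to $\E[f(Y_1)^2f'(Y_1)]/s^2>0$. Its conditional mean is zero under $P_d$. Under $\nu_d$ it equals
\[
\frac1{\sqrt d\,|F|}\sum_if(Y_i)\,\E_P[a(\mu_i,Y_i)\mu_i\mid Y_i],
\]
which converges in probability to $-\gamma$ by~\eqref{eq:gamma}.

By the Berry--Esseen theorem, the two conditional distribution functions converge uniformly, in probability, to Gaussian ones that differ by the shift $-\gamma$. Therefore
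\[
P_d(L-S>-x)=\nu_d(L-S>\gamma-x)+o(1).
\]
Combining this with~\eqref{eq:NP} and letting $h\downarrow x/\sigma$ gives
\begin{equation}\label{eq:tail}
\liminf_dP_d(S-L\ge x)\ge\Phi(z_\alpha-x/\sigma)\qquad\text{for every }x>0.
\end{equation}

\subsection{Conclusion of the proof}

Fix $K>0$ and let $Z=\min\{(S-L)_+,K\}$. Then
\[
\min\{L,\SR_\mu(v)\}\le S-Z+(\SR_\mu(v)-S)_+.
\]
By~\eqref{eq:S}, $\E(S-Z)^2=\zeta_d^2-2\zeta_d\E[Z]+O(1)$. Minkowski's inequality and~\eqref{eq:reduce} yield $\SRC(\pi)\le\zeta_d-\E[Z]+o(1)$. By~\eqref{eq:tail} and Fatou's lemma,
\[
\liminf_d\E[Z]\ge\int_0^K\Phi(z_\alpha-x/\sigma)\,dx.
\]
As $K\to\infty$, the integral tends to $\sigma\E(z_\alpha+g)_+\ge\sigma z_\alpha$, where $g$ is standard normal. The sequence of certificates was arbitrary, so $\liminf_d\Delta_d\ge\sigma z_\alpha$.\qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Write $U(w)=M(w)-\frac12\|w\|^2$ and $N=\widehat M-M(v_J)$. The portfolio $\delta_k$ is known at time $t_k$, and $\sum_k\delta_k=v_J$. So $N$ is a sum of $J$ martingale differences, whose conditional variances sum to at most $V$ by~\eqref{eq:risk}.

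\subsection{Validity}

The Dubins--Savage inequality~\cite{DS65} states that a square-integrable martingale $(N_k)$ starting at zero satisfies $\Pb(N_k\ge\kappa\langle N\rangle_k+y\text{ for some }k)\le1/(1+\kappa y)$ for $\kappa,y>0$. Take $y=(1-\alpha)/(\alpha\kappa)$. The event $L>\SR(v_J)$ implies $N>\kappa V+y$, and so has probability at most $\alpha$.

\subsection{The diversification gain}

The parallelogram law gives $U(v_k)=\frac12U(v_{k-1})+\frac12U(u_{t_k})+\frac12\|\delta_k\|^2$. Iterating, and using $2^{k-J-1}n_k=2\kappa$, we obtain
\[
U(v_J)=\bar U+2\kappa V,\qquad\bar U:=\sum_{k=1}^J2^{k-J-1}U(u_{t_k}).
\]
Let $C=\widehat M-\kappa V-\frac12\|v_J\|^2$. Then $C=\bar U+\kappa V+N$, so
\[
\min\{C,U(v_J)\}\ge\bar U+\kappa V-N_-.
\]
Since $N$ is centred, $\E[N_-]=\frac12\E|N|\le\frac12\sqrt{\E[V]}\le\kappa\E[V]+1/(16\kappa)$. As in~\eqref{eq:conv},
\[
\tfrac12\SRC^2\ge\E\min\{C-y,U(v_J)\}\ge\E[\bar U]-\frac1{16\kappa}-y\ge\E[\bar U]-\frac1{\alpha\kappa}.
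\]
This is the first bound. The second follows on inserting $(1-2^{-k})^{2G}\ge1+2G\log(1-2^{-k})\ge1-4G\,2^{-k}$ and summing over $k$.\qed

\end{document}
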